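\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\def\F{\mathcal F}
\def\M{\mathcal M}
\def\C{\mathcal C}
\def\prev{\mathbb P}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bt{\mathbf t}
\def\bX{\mathbf X}
\def\bY{\mathbf Y}
\def\eps{\varepsilon}

\title{Conjunction of Conditional Events, Gradual Learning, and Clayton T-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conjunction, Gradual Learning, and Clayton T-norms}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gilio and Sanfilippo showed that a Frank t-norm can describe the conjunction of two conditional events both before the outcome is known, as a prevision, and afterwards, as a random quantity. We ask which t-norms can also describe conjunctions in between, while information arrives gradually. For a continuous t-norm and three or more logically independent conditional events, we prove that this is possible from all initial probabilities if and only if the t-norm is a Clayton t-norm $(x^{-\theta}+y^{-\theta}-1)^{-1/\theta}$, $\theta>0$, or one of its limits, the Product and the Minimum. No differentiability is assumed. Every other continuous t-norm either gives an incoherent assessment on three conditional events or, at some assessment, is exposed to bets which win under every sufficiently small nonzero revision of the probabilities. All Frank t-norms pass the test for two conditional events, and only the Product and the Minimum pass it for three.
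\keywords{Coherence, Conditional Event, Conjunction, Dutch Book, Frank t-norm, Clayton t-norm.}
\end{abstract}

\section{Introduction}
We work in de Finetti's setting of coherence, with the conjunction of conditional events developed by Gilio and Sanfilippo (\cite{GiSa14,GiSa19}; for earlier related notions see \cite{Kauf09,McGee89}). In \cite{GiSaT} they proved that, under logical independence, every Frank t-norm $T_\lambda$ gives a coherent prevision $T_\lambda(x,y)$ for $(A|H)\wedge(B|K)$, where $x=P(A|H)$ and $y=P(B|K)$. They also proved that the conjunction is then the random quantity $T_\lambda(A|H,B|K)$. For three conditional events they obtained both properties for the Product and the Minimum, and showed that coherence can fail for the Lukasiewicz t-norm. These results, extended in \cite{GiSa21}, are part of an effort to give t-norms a probabilistic meaning, in which the Frank family (\cite{Frank79}) has the main role (see, e.g., \cite{CoSc04}).

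Thus one t-norm relates the prices of the bets at the beginning and their payoffs at the end. If it is to serve as a rule for conjunction, it should also relate the prices at intermediate times, when the outcome is partly known. We determine the continuous t-norms which can do so. We call a t-norm dynamically coherent if its assessments are coherent and no combination of bets wins under all small revisions of the probabilities. Our main result (Theorem~\ref{THM:MAIN}) states that, for a continuous t-norm and any number $n\geq3$ of logically independent conditional events, three properties are equivalent: dynamic coherence; the existence, for all initial probabilities, of a continuous learning process along which the rule holds; and membership in the Clayton family, including the Product and the Minimum. In the learning processes which we construct, the antecedents agree with probability one. The impossibility results make no assumption on the probabilities of the antecedents.

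Then we examine the Frank family. All its members are dynamically coherent for two conditional events, so the number three is sharp. For $\lambda\notin\{0,1,+\infty\}$ we give explicit winning bets at every interior assessment on three conditional events. For $0<\lambda<1$ and infinitely many equiprobable conditional events, we show that a revision of any size either changes nothing or, with positive probability, settles almost all the events.

Betting on future previsions is an idea of Goldstein \cite{Gold83} and van Fraassen \cite{vanF84}. The compatibility of a parametric family of prices with martingale dynamics has been studied for interest rates in \cite{BjCh99}. The closest work known to us is that of Fermanian and Vigneron \cite{FeVi} on credit derivatives. They ask when prices computed from a fixed smooth factor copula are martingales under diffusion dynamics, answer this for the Gaussian copula, and single out the Clayton copula as a possible competitor. So the appearance of this family on the existence side is anticipated there, and the process which we use is the known branching diffusion in a random environment (\cite{BoHu12,Keid75}). Our main contribution is the converse, which covers all continuous t-norms, uses only three events, and assumes neither smoothness, nor a factor structure, nor a diffusion. A different characterization of the Clayton family (\cite{Clay78}), by invariance under truncation, is given in \cite{Oakes05}.

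\section{Preliminary Notions and Results}
A conditional event $E|H$ is true when $EH$ is true, false when $\overline{E}H$ is true, and void when $H$ is false. If $P(E|H)=x$, it is identified with the random quantity $EH+x\overline H$. A prevision assessment on conditional random quantities is coherent if no finite combination of bets has a positive gain in all the cases where at least one of the bets is not called off. Previsions and expectations are both denoted by $\prev$.

Throughout, the events $E_1,H_1,\ldots,E_n,H_n$ are logically independent, and $S$ ranges over the nonempty subsets of $\{1,\ldots,n\}$.

\begin{definition}[\cite{GiSa19}]\label{DEF:CONJ}
Let $x_S$ be the prevision assessed for the conjunction $\C_S=\bigwedge_{i\in S}(E_i|H_i)$, and let $x_\emptyset=1$. Then $\C_S$ is the random quantity, conditional on $\bigvee_{i\in S}H_i$, which equals $0$ if some $E_i|H_i$ with $i\in S$ is false, and otherwise equals $x_V$, where $V=\{i\in S: E_i|H_i \text{ is void}\}$.
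\end{definition}

We need one of the inequalities in \cite[Theorem 15]{GiSa19}, also recalled in \cite{GiSaT}.

\begin{theorem}\label{THM:THREE}
Every coherent assessment on the conjunctions of three conditional events satisfies $x_3-x_{13}-x_{23}+x_{123}\geq0$.
\end{theorem}

\begin{remark}\label{REM:COH}
Suppose that $x_S=P(\xi_i=1\text{ for all }i\in S)$ for some random vector $(\xi_1,\ldots,\xi_n)$ in $\{0,1\}^n$. Let $H$ be an independent event of positive probability. By giving $E_i$ the truth value $\xi_i$, and every $H_i$ the truth value of $H$, we define a probability on the constituents. Under it, all the conditioning events have positive probability and $\C_S$ has conditional prevision $x_S$. Hence the assessment $(x_S)$ is coherent.
\end{remark}

A t-norm is an associative, commutative and nondecreasing operation $T$ on $[0,1]$ with neutral element $1$. For $\bx=(x_1,\ldots,x_n)$ we denote by $T(\bx;S)$ the result of applying $T$ to the numbers $x_i$, $i\in S$, and by $\M_T(\bx)$ the assessment $x_S=T(\bx;S)$. As $1$ is neutral and $0$ is absorbing, under this assessment Definition~\ref{DEF:CONJ} gives the identity observed in \cite{GiSaT},
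\begin{equation}\label{EQ:END}
\C_S=T\big((\C_1,\ldots,\C_n);S\big).
\end{equation}

The Minimum, Product and Lukasiewicz t-norms are $T_M(x,y)=\min\{x,y\}$, $T_P(x,y)=xy$ and $T_L(x,y)=\max\{x+y-1,0\}$. A number $e$ is idempotent if $T(e,e)=e$. If all numbers are idempotent, then $T=T_M$. A continuous t-norm with no idempotent in $(0,1)$ is Archimedean, and has the following representation (\cite{KMP00}). There are $\omega\in(0,+\infty]$ and a continuous function $\psi:[0,+\infty]\to[0,1]$, strictly decreasing from $1$ to $0$ on $[0,\omega]$ and zero afterwards, such that
\begin{equation}\label{EQ:GEN}
T(\bx;S)=\psi(t_S),\qquad\text{where } x_i=\psi(t_i),\quad t_S=\sum_{i\in S}t_i .
\end{equation}
We call $\psi$ the generator. The symbols $\delta_S$, $D_S$ and $Z_S$ below also denote sums over $S$.

The Frank t-norm $T_\lambda$, for $\lambda\in(0,+\infty)\setminus\{1\}$, has generator $\log_\lambda(1+(\lambda-1)e^{-t})$; moreover $T_0=T_M$, $T_1=T_P$ and $T_{+\infty}=T_L$. The Clayton t-norm
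\[
T^C_\theta(x,y)=(x^{-\theta}+y^{-\theta}-1)^{-1/\theta},\qquad 0<\theta<+\infty,
\]
has generator $(1+t)^{-1/\theta}$; moreover $T^C_0=T_P$ and $T^C_{+\infty}=T_M$. These are the Schweizer--Sklar t-norms with nonpositive parameter.

We will use the following case of a theorem of Deny (\cite{Deny60}; see also \cite{RaSh94}).

\begin{theorem}\label{THM:DENY}
Let $\mu$ be a probability on $\mathbb R$ whose support is finite and generates a dense subgroup. Let $\varphi\geq0$ be locally integrable, with $\varphi(y)=\int\varphi(y+z)\,\mu(dz)$ almost everywhere. Then $\varphi$ is almost everywhere a nonnegative combination of the functions $e^{\zeta y}$, where $\zeta$ is real and $\int e^{\zeta z}\mu(dz)=1$.
\end{theorem}

\section{Dynamic Coherence of a T-norm}
Suppose that you assess $\M_T(\bx)$ today and that tomorrow, with more information, you price the same random quantities $\C_S$ by $\M_T(\by)$. An opponent who buys $s_S\C_S$ from you today, for each $S$, and sells it back tomorrow gains
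\begin{equation}\label{EQ:GAIN}
G(\by)=\sum_S s_S\,[\,T(\by;S)-T(\bx;S)\,].
\end{equation}

\begin{definition}\label{DEF:DYN}
Real stakes $(s_S)$ form a \emph{local Dutch book} at $\bx\in(0,1)^n$ if $G(\by)>0$ for all $\by\neq\bx$ in a neighborhood of $\bx$. The t-norm $T$ is \emph{dynamically $n$-coherent} if $\M_T(\bx)$ is coherent for every $\bx\in[0,1]^n$ and there is no local Dutch book at any point of $(0,1)^n$.
\end{definition}

Against a local Dutch book you can avoid a loss only by keeping your probabilities fixed or by making a jump. The next notion describes the opposite situation.

\begin{definition}\label{DEF:MART}
A \emph{$T$-martingale from $\bx$} is a process $\bX(\tau)$, $\tau\geq0$, with continuous paths in $[0,1]^n$ and $\bX(0)=\bx$, such that all the processes $T(\bX(\tau);S)$ are martingales for one filtration, and the limit $\bX(\infty)$ belongs to $\{0,1\}^n$ almost surely.
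\end{definition}

\begin{theorem}\label{THM:MART}
Let $T$ be continuous, and suppose that there is a $T$-martingale from $\bx$. Then:
\begin{enumerate}
\item[(i)] $\M_T(\bx)$ is coherent. It is induced by a probability model, with a filtration $(\F_\tau)$, in which the previsions $Y_i(\tau)=\prev(\C_i|\F_\tau)$ move continuously from $x_i$ to $\C_i$, and $\prev(\C_S|\F_\tau)=T(\bY(\tau);S)$ for all $S$ and $\tau$.
\item[(ii)] If $\bx\in(0,1)^n$, there is no local Dutch book at $\bx$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By bounded convergence, $T(\bx;S)$ is the probability that $X_i(\infty)=1$ for all $i\in S$. We apply Remark~\ref{REM:COH} with $\xi_i=X_i(\infty)$ and with $H$ independent of the filtration, and we add $H$ to the information available at time $0$. Let $\bY=\bX$ on $H$ and $\bY=\bx$ on $\overline H$. Then $Y_i(\infty)=\C_i$. Each $T(\bY(\tau);S)$ is a bounded martingale, and by (\ref{EQ:END}) its limit is $\C_S$. Hence it equals $\prev(\C_S|\F_\tau)$.

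(ii) The process $\bX$ reaches every small sphere centered at $\bx$ at a finite time $\sigma$. By optional stopping $\prev[G(\bX(\sigma))]=0$, so $G$ is not positive on the whole sphere.\qed
\end{proof}

\begin{remark}
The revised previsions are prices of the original bets. Given an event $K$, the price of $\C_i$ is $P(E_iH_i|K)+x_iP(\overline H_i|K)$. It equals $P(E_i|H_iK)$ when $K$ implies $H_i$, but not in general.
\end{remark}

The next lemma shows that, in the absence of local Dutch books, there are fair revisions of every size.

\begin{lemma}\label{LEM:REV}
Let $T$ be continuous and dynamically $n$-coherent. Let $B\subset(0,1)^n$ be a compact neighborhood of $\bx$. Then there is a random vector $\bY$ with finitely many values, all on the boundary $\partial B$, such that $\prev[T(\bY;S)]=T(\bx;S)$ for every $S$.
\end{lemma}
\begin{proof}
Otherwise $\M_T(\bx)$ is outside the convex hull of the compact set $\M_T(\partial B)$. By separation, there are stakes such that $G(\bx)=0<\min_{\partial B}G$. For all small $\mathbf v\in\mathbb R^n$, the minimizers of $G(\by)+\mathbf v\cdot\by$ on $B$ are then interior points. The minimum value is a concave function of $\mathbf v$, and each minimizer is a supergradient of it. By choosing a small $\mathbf v$ at which this function is differentiable, we obtain a unique minimizer. Adding $v_i$ to the stake on $\C_i$ gives a local Dutch book at that point, which is a contradiction.\qed
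\end{proof}

Our explicit Dutch books will all come from one expansion. We call $t\in(0,\omega)$ \emph{regular} if $\psi$ is differentiable near $t$, $\psi'(t)<0$, and $\psi''(t)$ exists. At such a point we set $h(t)=-\psi''(t)/\psi'(t)$.

\begin{lemma}\label{LEM:QUAD}
Let $T$ have generator $\psi$, and let $\bt\in(0,\omega)^n$. Let the numbers $c_S$ satisfy $\sum_{S\ni i}c_S=0$ for each $i$, and let $t_S$ be regular whenever $c_S\neq0$. If the quadratic form
\[
Q(\delta)=\sum_{S:\,c_S\neq0}c_S\,h(t_S)\,\delta_S^2,\qquad\delta\in\mathbb R^n,
\]
is positive or negative definite, then the stakes $s_S=\pm c_S/|\psi'(t_S)|$, with the sign of $Q$, form a local Dutch book at $(\psi(t_1),\ldots,\psi(t_n))$.
\end{lemma}
\begin{proof}
For $y_i=\psi(t_i+\delta_i)$, Taylor's formula gives $\pm G(\by)=-\sum_Sc_S\delta_S+\frac12Q(\delta)+o(|\delta|^2)$. The linear term vanishes by hypothesis.\qed
\end{proof}

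\section{Learning with Clayton t-norms}
\begin{theorem}\label{THM:EXIST}
Let $T=T^C_\theta$, with $\theta\in[0,+\infty]$. For every $n$ and every $\bx\in[0,1]^n$ there is a $T$-martingale from $\bx$.
\end{theorem}
\begin{proof}
Coordinates equal to $0$ or $1$ can be kept constant, so we assume $\bx\in(0,1)^n$. Let $W_0,\ldots,W_n$ be independent standard Brownian motions. We distinguish three cases.

Case $\theta=0$. We take $X_i=x_i+W_i$, stopped at $0$ and $1$. Products of these independent bounded martingales are martingales.

Case $\theta=+\infty$. Let $q_i$ satisfy $P(W_0(1)\leq q_i)=x_i$. Let $X_i(\tau)$ be the conditional probability of this event, given $W_0$ up to time $1-e^{-\tau}$. These continuous martingales converge to $0$ or $1$ and keep their initial order. So the minimum over $S$ is always the same one of them.

Case $0<\theta<+\infty$. Let $\gamma=1/\theta$, $\psi(t)=(1+t)^{-\gamma}$ and $x_i=\psi(t_i)$. We consider the system
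\begin{equation}\label{EQ:SDE}
dZ_i=\tfrac{\gamma+1}{2}\,Z_i\,d\tau+\sqrt{Z_i}\,dW_i+Z_i\,dW_0,\qquad Z_i(0)=t_i,
\end{equation}
with the coefficients of the $i$-th equation set to zero when $Z_i\leq0$. The coefficients are continuous and of linear growth. Hence there is a weak solution defined for all times, and it stays nonnegative. For every $S$, the sum $Z_S$ has drift $\frac{\gamma+1}2Z_S$, and its quadratic variation has density $Z_S(1+Z_S)$. Since $(\gamma+1)\psi'(z)+(1+z)\psi''(z)=0$, It\^o's formula shows that $\psi(Z_S)$ is a bounded martingale. We set $X_i=\psi(Z_i)$, so that $T(\bX;S)=\psi(Z_S)$.

Finally, the bounded martingale $X_i$ converges, and its total quadratic variation $\gamma^2\int_0^\infty X_i^2(1-X_i^\theta)\,d\tau$ is finite. Therefore its limit is $0$ or $1$.\qed
\end{proof}

\begin{remark}
System (\ref{EQ:SDE}) describes $n$ branching populations in a common random environment (\cite{BoHu12,Keid75}). The $i$-th event says that the $i$-th population tends to zero. A union of populations evolves like a single population, which accounts for the associativity of the rule.
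\end{remark}

\section{The Case of Three Conditional Events}
In Lemmas \ref{LEM:ARCH}--\ref{LEM:FORM} we assume that $T$ is continuous and dynamically $3$-coherent. We first obtain a convex generator, then we prove its regularity, and finally we compute it.

\subsection{On the Existence of a Generator}
\begin{lemma}\label{LEM:ARCH}
Either $T=T_M$, or $T$ is Archimedean and its generator is convex on $[0,+\infty)$.
\end{lemma}
\begin{proof}
Let $e\in(0,1)$ be idempotent and let $0<\eps<\min\{e,1-e\}$. We apply Lemma~\ref{LEM:REV} at $(e,e,e)$, with $B=[e-\eps,e+\eps]^3$. For $i\neq j$ the quantity $Y_i-T(Y_i,Y_j)$ is nonnegative and has prevision $0$. Hence $Y_1=Y_2=Y_3$, and the common value is an idempotent belonging to $\{e-\eps,e+\eps\}$. Both values occur, because $\prev(Y_1)=e$. Thus the set of idempotents is open in $(0,1)$. It is also closed, so either $T=T_M$ or $T$ is Archimedean.

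In the second case, Theorem~\ref{THM:THREE} with $x_1=x_2=\psi(s)$ and $x_3=\psi(t)$ gives $\psi(t)-2\psi(t+s)+\psi(t+2s)\geq0$ for all $s,t\geq0$. As $\psi$ is continuous, it is convex.\qed
\end{proof}

In Lemmas \ref{LEM:PREM}--\ref{LEM:FORM} we assume $T\neq T_M$. By (\ref{EQ:GEN}), Lemma~\ref{LEM:REV} takes the following form. If $B$ is a compact neighborhood of the origin with $\bt+B\subset(0,\omega)^3$, there is a random vector $(D_1,D_2,D_3)$ with finitely many values, all in $\partial B$, such that
\begin{equation}\label{EQ:REV}
\prev[\psi(t_S+D_S)]=\psi(t_S)\qquad\text{for every }S.
\end{equation}

\subsection{On the Regularity of the Generator}
A convex generator may have corners, or a singular second derivative, and Lemma~\ref{LEM:QUAD} does not detect them. We therefore measure curvature at a finite scale, by a quantity similar to Pratt's probability premium (\cite{Pratt64}). For $0<\eps<p<\omega$ we set
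\[
\pi_\eps(p)=\eps\,\frac{\psi(p-\eps)-2\psi(p)+\psi(p+\eps)}{\psi(p-\eps)-\psi(p+\eps)},\qquad
\beta_\eps(p)=\frac{\pi_\eps(p)}{\eps^2}.
\]

\begin{lemma}\label{LEM:PREM}
Let $D\geq-p$ be a random quantity with finitely many values such that $\prev[\psi(p+D)]=\psi(p)$. Then:
\begin{enumerate}
\item[(a)] $\prev(D)\geq0$;
\item[(b)] if $|D|\leq\eps$, then $\prev(D)\leq\pi_\eps(p)$;
\item[(c)] $\prev(D)\geq\big(1-2P(|D|<\eps)\big)\,\pi_\eps(p)$;
\item[(d)] if $\prev(|D|)\geq3\eps$, then $\prev(D)\geq\pi_\eps(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Jensen's inequality gives $\psi(p+\prev(D))\leq\psi(p)$, and hence (a). Now write $\pi=\pi_\eps(p)$ and define
\[
g(\delta)=\delta+2\eps\,\frac{\psi(p+\delta)-\psi(p)}{\psi(p-\eps)-\psi(p+\eps)} .
\]
Then $\prev(D)=\prev[g(D)]$. The function $g$ is convex, with $g(0)=0$ and $g(\pm\eps)=\pi$. For $|\delta|\leq\eps$ it follows that $g(\delta)\leq\pi$ and $g(\delta)\geq-g(-\delta)\geq-\pi$. For $|\delta|\geq\eps$ it follows that $g(\delta)\geq\pi|\delta|/\eps$. These bounds give (b) and (c). They also give $g(\delta)\geq\pi(|\delta|/\eps-2)$ for every $\delta$, which proves (d).\qed
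\end{proof}

\begin{lemma}\label{LEM:SCALE}
Let $0<2s<\omega$ and $0<q<p<\omega$. For all small $\eps$, locally uniformly in $s$ and in $(p,q)$,
\begin{align}
\beta_\eps(s)&\geq\tfrac{2}{81}\,\beta_{2\eps/9}(2s),\label{EQ:HALF}\\
\beta_\eps(p)&\geq\min\big\{72^{-2}\beta_{\eps/72}(p-q/2),\ \tfrac32\,\beta_{3\eps/2}(q)\big\}.\label{EQ:GAINSTEP}
\end{align}
\end{lemma}
\begin{proof}
We only need $\eps$ to be small enough for the sets $\bt+B$ below to lie in $(0,\omega)^3$, and for all the terms to be defined.

For (\ref{EQ:HALF}), we use (\ref{EQ:REV}) with $\bt=(s,s,s)$ and $B=[-\eps,\eps]^3$. On $\partial B$ some $|D_i|$ equals $\eps$. Since $2D_i=D_{ij}+D_{ik}-D_{jk}$, we have $|D_{12}|+|D_{13}|+|D_{23}|\geq2\eps$. So $\prev(|D_{ij}|)\geq2\eps/3$ for some pair. By (d) and (b),
\[
\pi_{2\eps/9}(2s)\leq\prev(D_i)+\prev(D_j)\leq2\pi_\eps(s),
\]
which is (\ref{EQ:HALF}).

For (\ref{EQ:GAINSTEP}), we take $\bt=(q/2,q/2,p-q)$, so that $t_{12}=q$, $t_{13}=t_{23}=p-q/2$ and $t_{123}=p$. Let $B$ be the parallelepiped where $|\delta_{13}|,|\delta_{23}|,|\delta_{123}|\leq\eps$. By (a), applied to each $D_i$, and by (b),
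\[
\prev(D_S)\leq\prev(D_{123})\leq\pi_\eps(p)\qquad\text{for every }S .
\]
If $\prev(|D_{13}|)$ or $\prev(|D_{23}|)$ is at least $\eps/24$, then (d) gives $\pi_\eps(p)\geq\pi_{\eps/72}(p-q/2)$. Otherwise, by Markov's inequality, $|D_{13}|+|D_{23}|<\eps/2$ with probability at least $5/6$. On this event $|D_{123}|=\eps$, because the vector lies in $\partial B$, and hence
\[
|D_{12}|=|2D_{123}-D_{13}-D_{23}|\geq3\eps/2 .
\]
Then (c) gives $\pi_\eps(p)\geq\prev(D_{12})\geq\frac23\pi_{3\eps/2}(q)$. Dividing by $\eps^2$, we obtain (\ref{EQ:GAINSTEP}).\qed
\end{proof}

The factor $\frac32$ in (\ref{EQ:GAINSTEP}) is larger than $1$. Because of this, infinite curvature at one point would spread to a whole interval.

\begin{lemma}\label{LEM:REG}
The generator is differentiable on $(0,\omega)$, and $\psi'$ is locally absolutely continuous there. Moreover, $\omega=+\infty$.
\end{lemma}
\begin{proof}
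Let $U$ be the set of points $u\in(0,\omega)$ such that $\beta_\eps(u)\to+\infty$ as $\eps\to0$. We suppose that $U\neq\emptyset$ and derive a contradiction.

If $u\in U$, then $u/2\in U$ by (\ref{EQ:HALF}). If also $3u/2<\omega$, then $3u/2\in U$ by (\ref{EQ:GAINSTEP}) with $q=u$ and $p=3u/2$. The set
\[
\Gamma=\{2^{-k}(3/2)^l: k,l=0,1,2,\ldots\}
\]
is dense in $(0,+\infty)$, because $\log3/\log2$ is irrational. By performing the halvings first, we see that $U$ contains $\Gamma u\cap(0,\omega)$, so $U$ is dense in $(0,\omega)$. In particular, $\psi$ is affine on no subinterval of $(0,\omega)$, and $\beta_\eps(p)$ is a positive continuous function of $(\eps,p)$.

Fix $a>0$ with $4a<\omega$, and let $m(\eps)=\min\{\beta_\eps(s):a\leq s\leq2a\}$. For a given $p$, the points $q\in(0,p)$ with $p-q/2\in U$ are dense in $(0,p)$. Hence for each $p_0\in[2a,4a]$ there is a chain
\[
p_0>p_1>\cdots>p_{11},\qquad p_{11}\in(a,2a),\qquad u_j=p_{j-1}-p_j/2\in U .
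\]
The same points $u_1,\ldots,u_{11}$ define such a chain for all starting points in a compact neighborhood of $p_0$, and finitely many of these neighborhoods cover $[2a,4a]$. For $s\in[a,2a]$ we apply (\ref{EQ:HALF}) once, and then (\ref{EQ:GAINSTEP}) along the chain starting at $2s$. Since $\frac2{81}(\frac32)^{11}>2$, for all small $\eps$ we obtain
\begin{equation}\label{EQ:BOOT}
m(\eps)\geq\min\{M(\eps),\,2m(L\eps)\},\qquad L=\tfrac29\big(\tfrac32\big)^{11}>1 .
\end{equation}
Here $M(\eps)$ is the minimum of finitely many terms $c\,\beta_{c'\eps}(u)$, with $c,c'>0$ and $u\in U$. Thus $M(\eps)\to+\infty$.

Given $K>0$, choose $\eps_1$ such that (\ref{EQ:BOOT}) and $M\geq K$ hold on $(0,\eps_1]$. Let $m_1>0$ be the minimum of $m$ on $[\eps_1,L\eps_1]$. Iterating (\ref{EQ:BOOT}) gives $m(\eps)\geq\min\{K,2^km_1\}$ for $\eps\leq L^{-k}\eps_1$. Therefore $m(\eps)\to+\infty$, and $[a,2a]\subseteq U$. But a convex function has a second order Taylor expansion almost everywhere, and at such points $\beta_\eps$ has a finite limit. This contradiction proves that $U=\emptyset$.

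Let $\nu$ be the nonnegative measure which is the second derivative of $\psi$ on $(0,\omega)$ in the sense of distributions. For small $\eps$,
\[
\psi(p-\eps)-2\psi(p)+\psi(p+\eps)\geq\tfrac\eps2\,\nu\big((p-\tfrac\eps2,p+\tfrac\eps2)\big),
\]
while $\psi(p-\eps)-\psi(p+\eps)=O(\eps)$. So every point at which $\nu$ has an infinite symmetric derivative belongs to $U$. Such points carry the singular part of $\nu$ (\cite[Theorem 7.15]{Rudin}). Hence $\nu$ is absolutely continuous, which is the first assertion.

Finally, suppose that $\omega<+\infty$. We use (\ref{EQ:REV}) with $t_1=t_2=t_3=\omega/2$ and $B=[-\eps,\eps]^3$. From $\prev[\psi(\omega+D_{ij})]=0$ we get $D_{ij}\geq0$ for all three pairs. Their sum is $2D_{123}$, so $|D_k|=|D_{123}-D_{ij}|\leq D_{123}$ for each $k$. Thus $D_{123}\geq\eps$. On the other hand, (b) and the differentiability of $\psi$ at $\omega/2$ give $\prev(D_{123})\leq3\pi_\eps(\omega/2)=o(\eps)$, a contradiction.\qed
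\end{proof}

\subsection{On the Form of the Generator}
\begin{lemma}\label{LEM:FORM}
There is $\theta\in[0,+\infty)$ such that $T=T^C_\theta$.
\end{lemma}
\begin{proof}
By Lemmas \ref{LEM:ARCH} and \ref{LEM:REG}, $\psi'<0$ on $(0,+\infty)$, almost every point is regular, and $h\geq0$. Moreover, $h$ is not almost everywhere zero, since $\psi$ is not affine.

Let $t$, $2t$, $3t$ be regular, and write $h_k=h(kt)$. We apply Lemma~\ref{LEM:QUAD} at $(t,t,t)$, with $c_S=\alpha_{|S|}$ and $\alpha_1+2\alpha_2+\alpha_3=0$. From the identity
\begin{equation}\label{EQ:PAR}
\delta_{12}^2+\delta_{13}^2+\delta_{23}^2=\delta_1^2+\delta_2^2+\delta_3^2+\delta_{123}^2
\end{equation}
we obtain
\[
Q(\delta)=(\alpha_1h_1+\alpha_2h_2)\,|\delta|^2+(\alpha_2h_2+\alpha_3h_3)\,\delta_{123}^2 ,
\]
and this form cannot be definite. The choice $(\alpha_1,\alpha_2,\alpha_3)=(-2,1,0)$ shows that $h_1>0$ if and only if $h_2>0$. The choice $(2h_3-h_2,-h_3,h_2)$ cancels the last term and shows that
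\begin{equation}\label{EQ:H}
2h_1h_3=h_2(h_1+h_3).
\end{equation}
In particular, $h_2>0$ implies $h_1>0$ and $h_3>0$.

Let $\chi$ be the indicator of the set $\{h>0\}$. By the last implication, for each $c\in\Gamma$ we have $\chi(ct)\geq\chi(t)$ almost everywhere. Dilations are continuous in $L^1_{\rm loc}$, so this holds for every $c>0$. Hence $\chi$ is almost everywhere constant, and $h>0$ almost everywhere. With $r=1/h$, equation (\ref{EQ:H}) becomes
\begin{equation}\label{EQ:MEAN}
r(t)=\tfrac12\,r(t/2)+\tfrac12\,r(3t/2)\qquad\text{for almost every }t>0 .
\end{equation}

We next check that $r$ is locally integrable. Let $t_1,t_2,t_3,t_{123}$ be regular points at which $h>0$. In Lemma~\ref{LEM:QUAD} we take $c_1=c_2=c_3=1$, $c_{123}=-1$, and zero for the pairs. The form $\sum_i\delta_i^2/r(t_i)-\delta_{123}^2/r(t_{123})$ is not positive definite, so the Cauchy--Schwarz inequality gives
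\[
r(t_{123})\leq r(t_1)+r(t_2)+r(t_3).
\]
For some $K$, the set $A$ of regular points with $r\leq K$ has positive measure. By Steinhaus' theorem, $A+A+A$ contains an open interval $I$, and $r$ is essentially bounded on $I$. By (\ref{EQ:MEAN}), both $r(t/2)$ and $r(3t/2)$ are at most $2r(t)$ almost everywhere. So $r$ is essentially bounded on each interval $cI$ with $c\in\Gamma$, and these intervals cover $(0,+\infty)$.

Theorem~\ref{THM:DENY} now applies to $\varphi(y)=r(e^y)$. The equation $(1/2)^\zeta+(3/2)^\zeta=2$ has the roots $0$ and $1$, and by strict convexity it has no other real root. Hence $r(t)=a+bt$ almost everywhere, with $a,b\geq0$ not both zero. As $\psi'$ is locally absolutely continuous, we may integrate $(\log|\psi'|)'=-1/(a+bt)$.

If $b=0$, then $\psi(t)=e^{-t/a}$ and $T=T_P$. If $b>0$, then $|\psi'(t)|$ is proportional to $(a+bt)^{-1/b}$. Its integral over $(0,+\infty)$ is $1$, which forces $b<1$ and $a>0$. Thus $\psi(t)=(1+bt/a)^{-1/\theta}$, with $\theta=b/(1-b)$, and $T=T^C_\theta$.\qed
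\end{proof}

We can now give the main result.

\begin{theorem}\label{THM:MAIN}
Let $T$ be a continuous t-norm, and consider $n\geq3$ logically independent conditional events. The following assertions are equivalent:
\begin{enumerate}
\item[(i)] $T$ is dynamically $n$-coherent;
\item[(ii)] there is a $T$-martingale from every $\bx\in[0,1]^n$;
\item[(iii)] $T=T^C_\theta$ for some $\theta\in[0,+\infty]$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{THM:EXIST}, (iii) implies (ii). By Theorem~\ref{THM:MART}, (ii) implies (i).

Assume (i). The assessments on three conditional events are coherent, being restrictions of coherent assessments. Suppose that there is a local Dutch book at $(x_1,x_2,x_3)$. By placing it on each triple $\{1,2,k\}$, $k=3,\ldots,n$, we obtain a local Dutch book at $(x_1,x_2,x_3,\ldots,x_3)$, contrary to (i). Thus $T$ is dynamically $3$-coherent, and (iii) follows from Lemmas \ref{LEM:ARCH} and \ref{LEM:FORM}.\qed
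\end{proof}

\section{Further Results on the Frank Family}
\subsection{On Two Conditional Events}
The representation in \cite{GiSaT} for two conditional events can be maintained at all times. In particular, Theorem~\ref{THM:MAIN} fails for $n=2$.

\begin{theorem}\label{THM:FRANK2}
For every $\lambda\in[0,+\infty]$ there is a $T_\lambda$-martingale from every point of $[0,1]^2$. Hence every Frank t-norm is dynamically $2$-coherent.
\end{theorem}
\begin{proof}
Theorem~\ref{THM:EXIST} covers $\lambda=0$ and $\lambda=1$. The case $\lambda=+\infty$ reduces to $\lambda=0$, because $T_L(x,y)=x-\min\{x,1-y\}$.

In the other cases, let $v=\lambda^x$, $w=\lambda^y$ and $N=\lambda-1+(v-1)(w-1)$, which does not vanish on $[0,1]^2$. The Hessian of $T_\lambda$ is
\[
\mathcal H=\frac{\ln\lambda}{N^2}
\begin{pmatrix} v(w-1)(\lambda-w) & vw(\lambda-1)\\ vw(\lambda-1) & w(v-1)(\lambda-v)\end{pmatrix}.
\]
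As $v$ lies between $1$ and $\lambda$, we have $0\leq(v-1)(\lambda-v)<v|\lambda-1|$, and likewise for $w$. So $\det\mathcal H<0$ on the closed square. The matrix $\mathcal A=(\mathcal H^2)^{-1/2}$ is therefore smooth and uniformly positive definite, and $\mathrm{tr}(\mathcal A\mathcal H)=1-1=0$.

We run the diffusion $d\bX=\mathcal A(\bX)^{1/2}d\mathbf W$ until it reaches the boundary, which happens in finite time. Up to that time $X_1$, $X_2$ and $T_\lambda(X_1,X_2)$ are martingales, by It\^o's formula. Afterwards we let $\bX$ move along the edge as a Brownian motion, stopped at the vertices. The martingale property is preserved, since $T_\lambda$ is affine on each edge.\qed
\end{proof}

\subsection{On Three Conditional Events}
Theorem~\ref{THM:MAIN} gives a failure at some assessment. For the smooth Frank t-norms other than the Product, the failure occurs at all interior assessments.

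\begin{theorem}\label{THM:FRANK3}
If $\lambda\notin\{0,1,+\infty\}$, then $T_\lambda$ admits a local Dutch book at every $\bx\in(0,1)^3$.
\end{theorem}
\begin{proof}
For the Frank generator, $1/h(t)=1+(\lambda-1)e^{-t}$. Let $x_i=\psi(t_i)$ and $u_i=e^{-t_i}$. For $\{i,j,k\}=\{1,2,3\}$ we set
\[
r_S=1+(\lambda-1)\prod_{l\in S}u_l,\qquad d_i=(\lambda-1)\,u_i(1-u_j)(1-u_k).
\]
Then $r_S=1/h(t_S)>0$ and $\sum_{S\ni i}(-1)^{|S|}r_S=-d_i$. So the numbers $c_i=d_i-r_i$, $c_{ij}=r_{ij}$ and $c_{123}=-r_{123}$ satisfy the linear conditions of Lemma~\ref{LEM:QUAD}. By (\ref{EQ:PAR}), $Q(\delta)=\sum_id_i\delta_i^2/r_i$. This form is definite, since every $d_i$ has the sign of $\lambda-1$.\qed
\end{proof}

\begin{example}
Let $\lambda=\frac14$ and $x_1=x_2=x_3=\frac12$. The assessment is coherent, by Remark~\ref{REM:COH} and formula (\ref{EQ:MIX}) below. Here $u_i=\frac23$, $r_i=\frac12$, $r_{ij}=\frac23$ and $r_{123}=\frac79$. Up to a positive factor, the opponent buys
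\[
10(\C_1+\C_2+\C_3)-24(\C_{12}+\C_{13}+\C_{23})+49\,\C_{123}.
\]
Its price is about $2.824$, and every small change of the probabilities raises it. For instance, the price is about $2.851$ if all three probabilities become $0.4$, and about $2.880$ if they become $0.6$.
\end{example}

Since $T_L$ can give incoherent assessments on three conditional events (\cite{GiSaT}), Theorems \ref{THM:MAIN} and \ref{THM:FRANK3} give the following.

\begin{corollary}
For $n\geq3$, the only dynamically $n$-coherent Frank t-norms are the Product and the Minimum.
\end{corollary}

\subsection{On Infinitely Many Conditional Events}
One may try to escape Theorem~\ref{THM:FRANK3} by larger revisions, or by revising $\lambda$ as well. We examine both possibilities for an infinite family. For $0<\lambda<1$, the series of the logarithm gives
\begin{equation}\label{EQ:MIX}
T_\lambda(\by;S)=\sum_{m\geq1}w_m(\lambda)\prod_{i\in S}u_\lambda(y_i)^m,
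\end{equation}
where $u_\lambda(y)=\frac{1-\lambda^y}{1-\lambda}$ and the weights $w_m(\lambda)=\frac{(1-\lambda)^m}{m|\ln\lambda|}$ have sum $1$. By Remark~\ref{REM:COH}, these t-norms give coherent assessments for every $n$.

\begin{theorem}\label{THM:INF}
Let $\lambda,x\in(0,1)$ and $\bx=(x,x,\ldots)$. Let $\Lambda\in(0,1)$ and $Y_1,Y_2,\ldots\in[0,1]$ be random variables on a countably additive probability space, such that $\prev[T_\Lambda(\bY;S)]=T_\lambda(\bx;S)$ for every finite $S$.
\begin{enumerate}
\item[(i)] If $\Lambda=\lambda$, then either $\bY=\bx$ almost surely, or with positive probability $\frac1n\sum_{i\leq n}Y_i(1-Y_i)\to0$.
\item[(ii)] There is $\eps>0$, depending only on $\lambda$ and $x$, with the following property. If $|\Lambda-\lambda|\leq\eps$ and $\sup_i|Y_i-x|\leq\eps$ almost surely, then $\Lambda=\lambda$ and $\bY=\bx$ almost surely.
\end{enumerate}
\end{theorem}
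\begin{proof}
Let $u=u_\lambda(x)$ and $U_i=u_\Lambda(Y_i)$. Let $R_m$ be the law on $\{0,1\}^{\mathbb N}$ of independent trials with success probability $u^m$. Let $\widetilde R_m$ be the random law of independent trials with success probabilities $U_1^m,U_2^m,\ldots$ Then
\begin{equation}\label{EQ:LAWS}
\sum_{m\geq1}\prev\big[w_m(\Lambda)\widetilde R_m\big]=\sum_{m\geq1}w_m(\lambda)R_m .
\end{equation}
Indeed, by (\ref{EQ:MIX}) the two sides agree on the events ``all the trials in $S$ succeed'', and these events determine a law.

Under the right side, the frequency of successes converges to one of the numbers $u,u^2,\ldots$ Almost surely, the same is then true under each $\widetilde R_m$. By the strong law of large numbers for independent trials, there are random positive integers $k(1)\leq k(2)\leq\cdots$ such that $\frac1n\sum_{i\leq n}U_i^m\to u^{k(m)}$, and $u^{k(m)}$ is the limiting frequency under $\widetilde R_m$.

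(i) If $k(m)=k(m+1)$ for some $m$, then $\frac1n\sum_{i\leq n}U_i^m(1-U_i)\to0$. As $u_\lambda$ is an increasing homeomorphism of $[0,1]$, this gives $\frac1n\sum_{i\leq n}Y_i(1-Y_i)\to0$. Suppose that the last event has probability zero. Then $k$ is strictly increasing, so $k(m)\geq m$ for all $m$. Comparing the mean limiting frequencies in (\ref{EQ:LAWS}) gives $\sum_mw_m(\lambda)\prev[u^m-u^{k(m)}]=0$, and hence $k(m)=m$ for all $m$.

(ii) If $\eps$ is small, all the $U_i$ are so close to $u$ that $k(m)=m$ for $m\leq4$. Then $k(m)\geq4$ for every $m\geq4$.

In both cases we restrict (\ref{EQ:LAWS}) to the event that the limiting frequency is $u^m$, and obtain
\[
\prev\big[w_m(\Lambda)\widetilde R_m\big]=w_m(\lambda)R_m,\qquad m=1,2,3 .
\]
The three total masses give $\prev[(1-\Lambda)(\Lambda-\lambda)^2/|\ln\Lambda|]=0$, so $\Lambda=\lambda$. Then $\prev(U_i)=u$ and $\prev(U_i^2)=u^2$ for every $i$. Thus $U_i=u$, that is $Y_i=x$, almost surely.\qed
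\end{proof}

\section{Conclusions}
We have asked whether the representation of conjunctions of conditional events by a t-norm can be maintained during gradual learning. Under logical independence, we have shown that for three or more conditional events a continuous t-norm has this property exactly when it is a Clayton t-norm, the Product and the Minimum included. Every other continuous t-norm is ruled out by bets on three conditional events. We have also shown that the Frank family has the property for two conditional events, and loses it for three except at the Product and the Minimum.

Three questions are not treated here: the case of discontinuous t-norms, the complete classification for two conditional events, and the description of all the joint laws of the antecedents which are compatible with learning under a given Clayton t-norm.

\end{document}
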